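\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\numberwithin{equation}{section}
\DeclareMathOperator{\Med}{Median}

\begin{document}

\title{Median of Means Convex Clustering: A Short Deterministic Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replacing the squared loss of convex clustering by a Median of Means (MoM) loss gives a non-convex estimator designed to resist outliers. De et al.\ bound its prediction error with high probability under independent bounded noise, using a singular value decomposition, a uniform Hanson--Wright inequality and a long chain of trace estimates. We prove their theorem in a few lines, by moving the minimizer a small step towards the true centroids. The argument needs only the convexity of a square and the monotonicity of the median. It gives a stronger inequality, valid for every bounded noise vector, every tuning parameter and every local minimizer.
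\end{abstract}

\section{Introduction}

Convex clustering gives each observation its own centroid and penalizes differences between centroids \cite{pelckmans,hocking}. The COMET method of De et al.\ \cite{de} measures the fit by a median over blocks of observations. Consider data $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb{R}^d$, disjoint blocks $B_1,\dots,B_l\subseteq\{1,\dots,n\}$ of size $b$, and a set $\mathcal{E}$ of pairs of indices. For $v\in(\mathbb{R}^d)^n$, write
\[
\|v\|_B^2=\sum_{i\in B}\|v_i\|_2^2,\qquad
L(v)=\Med\Big(\big\{\|x-v\|_{B_s}^2\big\}_{s=1}^l\Big),\qquad
P(v)=\sum_{(i,j)\in\mathcal{E}}\|v_i-v_j\|_2^2 .
\]
The estimator $\hat u$ analysed in \cite{de} minimizes
\begin{equation}\label{eq:obj}
\frac{1}{2b}L(v)+\frac{\gamma}{2}P(v).
\end{equation}
Its error is measured on a \emph{median block}, that is, a block $\hat B$ with $\|x-\hat u\|_{\hat B}^2=L(\hat u)$. (In \cite{de}, $\|\cdot\|_{\hat B}$ is written $\|\cdot\|_{\hat{\boldsymbol I}_{B_{l_t}}}$ and $u_i-u_j$ is written $\boldsymbol D_{\mathcal{C}(i,j)}\boldsymbol u$.) As there, we put $\gamma'=\gamma/(2nd)$.

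The main result, \cite[Theorem 1]{de}, concerns the model $x=u+\epsilon$, in which the $nd$ coordinates of $\epsilon$ are independent, centred, of equal variance and at most $M$ in absolute value. It asserts that for $\gamma'\ge M/(ndb\sqrt n)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\begin{split}
\frac{1}{2ndb}\|\hat u-u\|_{\hat B}^2\le{}& M^2\,\frac{\sqrt{db}+d\sqrt n}{n\sqrt{db}}
+cM^2\left(\frac{\sqrt{\log(1/\delta)}}{b\sqrt{nd}}+\frac{\log(1/\delta)}{ndb}\right)\\
&+\gamma'\frac{|\mathcal{E}|}{4}+\gamma'\sum_{(i,j)\in\mathcal{E}}\|u_i-u_j\|_2+\gamma'P(u),
\end{split}
\end{equation}
where $c>0$ is a constant. This paper shows that the first and last terms on the right already suffice, and that no probability is involved.

\section{Contributions}

\begin{itemize}
\item \textbf{An Elementary Proof:} We derive \eqref{eq:source}, with its stated constants, from a comparison of objective values along one line segment. The proof relies on no cited result.
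\item \textbf{A Stronger Statement:} The same lines remove independence, the moment conditions, the lower bound on $\gamma'$ and the failure probability. They also apply to local minimizers, and to the weighted and clipped penalty that COMET uses in practice.
\end{itemize}

\section{Related Works}

\noindent\textbf{Error Bounds for Convex Clustering:}
Tan and Witten \cite{tan} obtained finite sample bounds through the Hanson--Wright inequality. Chakraborty and Xu \cite[Theorem 2]{biconvex} handled learned feature weights with the uniform version of that inequality \cite{klochkov}, and \eqref{eq:source} has the same form as their bound. More recent results cover general connected graphs \cite{rosenxu} and local optima of biconvex biclustering \cite{rosenchixu}. Those objectives contain no median. The only earlier argument for \eqref{eq:source} known to us is that of \cite{de}.

\noindent\textbf{First Order Comparisons:}
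Using optimality to first order, in the direction of the target, is an established way to obtain leading constant one in oracle inequalities; see \cite{klt}, \cite[Proposition 3.2]{blt} and the two point inequality of van de Geer \cite{vdg}. Elsener and van de Geer \cite{elsener} extend it to differentiable non-convex losses. We borrow this idea for the loss $L$, which in general is neither convex nor differentiable. Bounding the residual by the worst case noise level and then applying the triangle inequality is likewise standard in Tikhonov regularization \cite{engl}.

\noindent\textbf{Median of Means:}
Minimizers of a MoM risk are studied in \cite{llm} for classification and in \cite{paul} for centre-based clustering. Applying convexity block by block along a segment is a familiar step in MoM analyses; see, for example, \cite{bartl}. Our contribution is to observe that these simple devices are enough for \eqref{eq:source}.

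\section{Proposed Method}\label{sec:method}

On every block, the squared norm of the noise is at most $K=bdM^2$. It is therefore enough to bound the median residual $L(\hat u)$. Comparing $\hat u$ with $u$ itself gives $L(\hat u)\le K+b\gamma P(u)$. This leads to the term $2\gamma'P(u)$, twice what \eqref{eq:source} allows. We recover the factor of two by comparing $\hat u$ with $(1-t)\hat u+tu$ for small $t$.

The median is non-decreasing in each argument and commutes with increasing affine maps. Hence, for $0<t<1$,
\begin{equation}\label{eq:median}
a_s\le(1-t)a_s'+tK\ \text{ for all } s
\quad\Longrightarrow\quad
\Med(a)\le(1-t)\Med(a')+tK .
\end{equation}
Because $K$ is the same for all blocks, it does not matter whether the median block changes along the segment.

We use no other property of the median. For even $l$ one may thus take either middle value, or their average whenever a block attains it. Property \eqref{eq:median} also holds for the minimum and for a fixed coordinate, so the proof is unchanged if the block is optimized jointly with $v$ or held fixed.

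\section{Theoretical Properties}

\subsection{Finite Sample Error Bounds and Weak Consistency}

The following statements are deterministic, so the blocks, the set $\mathcal{E}$ and $\gamma$ may all depend on the data.

\begin{theorem}\label{thm:main}
Let $x=u+\epsilon$, where every coordinate of $\epsilon$ lies in $[-M,M]$, and let $\gamma\ge0$. If $\hat u$ is a global or local minimizer of \eqref{eq:obj} with median block $\hat B$, then
\begin{equation}\label{eq:main}
\frac{1}{2ndb}\|\hat u-u\|_{\hat B}^2\le\frac{2M^2}{n}+\gamma'P(u).
\end{equation}
In particular, \eqref{eq:source} holds for all $c\ge0$ and $\delta\in(0,1]$. Under the model of \cite{de}, it therefore holds with probability one.
\end{theorem}

The complete proof is in the supplementary material (\ref{app:thm}). We record two further consequences: a rate of convergence, and an extension to the penalty used by the COMET algorithm.

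\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $\|u_i-u_j\|_2\le C$ for all $i,j$. Then
\[
\frac{1}{2ndb}\|\hat u-u\|_{\hat B}^2\le\frac{(2M+3C)^2}{2n}.
\]
\end{corollary}

\begin{corollary}\label{cor:clip}
Let $0\le w_{ij}\le1$ and $0<\mu\le\infty$. Inequality \eqref{eq:main} remains true if the penalty $P$ in the objective \eqref{eq:obj} is replaced by
\[
\widetilde P(v)=\sum_{(i,j)\in\mathcal{E}}w_{ij}\min\{\mu,\|v_i-v_j\|_2^2\}.
\]
\end{corollary}

These are proved in (\ref{app:rate}) and (\ref{app:clip}). Corollary~\ref{cor:rate} contains both corollaries of \cite{de}. It improves their rate from $n^{-1/2}$ to $n^{-1}$, with no condition on $d$, $|\mathcal{E}|$ or $\gamma'$.

\subsection{Comparison with the Earlier Proof}

The argument in \cite{de} expands the squared residual and then controls the inner product of $\epsilon$ with $\hat u-u$ on $\hat B$. It splits this inner product by a singular value decomposition of the difference operator. One part is a quadratic form in the noise, which is treated by a uniform Hanson--Wright inequality and trace estimates for an expected supremum. The other part is treated through a left inverse of the difference operator, and is the source of the condition on $\gamma'$.

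Here all of these steps are dropped. We absorb the inner product with $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$. The noise then costs $2M^2/n$ in total, which is never more than the first term of \eqref{eq:source}.

\section{Limitations}

We keep the error criterion of \cite{de}, which sees only the median block and divides a sum of $bd$ squares by $2ndb$. Its decay does not imply that the centroids are recovered. For example, take $\mathcal{E}=\emptyset$ and let the noise coordinates be independent and uniform on $\{-M,M\}$. Then $\hat u=x$ is a minimizer and every coordinate is wrong by $M$, yet the criterion equals $M^2/(2n)$. This example also shows that the order $1/n$ above cannot be improved. As in \cite{de}, all the noise must be bounded, so the result does not address arbitrary outliers. We make no claim about the iterates of the COMET algorithm.

\section{Conclusion}

The error bound for MoM convex clustering is a deterministic consequence of optimality along the segment from the estimator to the truth. This gives a short proof of the theorem of \cite{de}, with fewer hypotheses and a sharper conclusion.

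\begin{thebibliography}{99}

\bibitem{pelckmans} K. Pelckmans, J. De Brabanter, J. Suykens and B. De Moor, ``Convex clustering shrinkage,'' \emph{PASCAL Workshop on Statistics and Optimization of Clustering}, 2005.

\bibitem{hocking} T. Hocking, A. Joulin, F. Bach and J.-P. Vert, ``Clusterpath: an algorithm for clustering using convex fusion penalties,'' \emph{ICML}, 2011.

\bibitem{de} S. De, K. Chowdhury, B. Mandal, S. Ghosh, S. Das, D. Paul and S. Chakraborty, ``Convex clustering redefined: robust learning with the median of means estimator,'' arXiv:2511.14784, 2025.

\bibitem{tan} K. M. Tan and D. Witten, ``Statistical properties of convex clustering,'' arXiv:1503.08340, 2015.

\bibitem{biconvex} S. Chakraborty and J. Xu, ``Biconvex clustering,'' arXiv:2008.01760, 2020.

\bibitem{klochkov} Y. Klochkov and N. Zhivotovskiy, ``Uniform Hanson--Wright type concentration inequalities for unbounded entries via the entropy method,'' \emph{Electronic Journal of Probability}, vol. 25, 2020.

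\bibitem{rosenxu} S. Rosen and J. Xu, ``Affinity graph connectivity in convex clustering,'' arXiv:2605.24673, 2026.

\bibitem{rosenchixu} S. Rosen, E. C. Chi and J. Xu, ``Biconvex biclustering,'' arXiv:2604.03936, 2026.

\bibitem{klt} V. Koltchinskii, K. Lounici and A. B. Tsybakov, ``Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion,'' \emph{Annals of Statistics}, vol. 39, 2011.

\bibitem{blt} P. C. Bellec, G. Lecu\'e and A. B. Tsybakov, ``Towards the study of least squares estimators with convex penalty,'' arXiv:1701.09120, 2017.

\bibitem{vdg} S. van de Geer, \emph{Estimation and Testing Under Sparsity}. Springer, 2016.

\bibitem{elsener} A. Elsener and S. van de Geer, ``Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators,'' arXiv:1802.09733, 2018.

\bibitem{engl} H. W. Engl, M. Hanke and A. Neubauer, \emph{Regularization of Inverse Problems}. Kluwer, 1996.

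\bibitem{llm} G. Lecu\'e, M. Lerasle and T. Mathieu, ``Robust classification via MOM minimization,'' arXiv:1808.03106, 2018.

\bibitem{paul} D. Paul, S. Chakraborty, S. Das and J. Xu, ``Uniform concentration bounds toward a unified framework for robust clustering,'' \emph{NeurIPS}, 2021.

\bibitem{bartl} D. Bartl and S. Mendelson, ``On Monte-Carlo methods in convex stochastic optimization,'' arXiv:2101.07794, 2021.

\end{thebibliography}

\appendices

\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Put $K=bdM^2$, so that $\|x-u\|_B^2\le K$ for every block $B$. For $0<t<1$, let $v^t=(1-t)\hat u+tu$. By convexity, $\|x-v^t\|_B^2\le(1-t)\|x-\hat u\|_B^2+tK$ for every block. Taking medians as in \eqref{eq:median},
\begin{equation}\label{eq:loss}
L(v^t)-L(\hat u)\le t\big(K-L(\hat u)\big).
\end{equation}
For $(i,j)\in\mathcal{E}$, let $p=\hat u_i-\hat u_j$ and $q=(u_i-u_j)-p$, so that $v_i^t-v_j^t=p+tq$. Since $4\langle p,q\rangle\le\|p+q\|_2^2$,
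\begin{equation}\label{eq:edge}
\|p+tq\|_2^2-\|p\|_2^2\le\frac t2\|u_i-u_j\|_2^2+t^2\|q\|_2^2 .
\end{equation}
As $\hat u$ is a local minimizer of $L+b\gamma P$, inequality \eqref{eq:loss} and the sum of \eqref{eq:edge} over $\mathcal{E}$ give, for all small $t>0$,
\[
0\le t\Big(K-L(\hat u)+\frac{b\gamma}{2}P(u)\Big)+t^2\,b\gamma P(u-\hat u).
\]
Dividing by $t$ and letting $t\to0$ yields $L(\hat u)\le K+\frac{b\gamma}{2}P(u)$. Since $\|x-\hat u\|_{\hat B}^2=L(\hat u)$,
\[
\|\hat u-u\|_{\hat B}^2\le2\|x-\hat u\|_{\hat B}^2+2\|x-u\|_{\hat B}^2\le4K+b\gamma P(u).
\]
Division by $2ndb$ gives \eqref{eq:main}.

Finally, $b\le n$ and $d\ge1$ give $d\sqrt n\ge\sqrt{db}$, so the first term on the right of \eqref{eq:source} is at least $2M^2/n$. Its last term is $\gamma'P(u)$ and the others are non-negative. Thus \eqref{eq:main} implies \eqref{eq:source}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

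\begin{proof}
Let $z=(u_1,\dots,u_1)$. Then $P(z)=0$, and every coordinate of $x-z$ is at most $M+C$ in absolute value. Theorem~\ref{thm:main}, applied to the decomposition $x=z+(x-z)$, gives $\|\hat u-z\|_{\hat B}\le2(M+C)\sqrt{bd}$. Also $\|z-u\|_{\hat B}\le C\sqrt{b}$. Hence $\|\hat u-u\|_{\hat B}\le(2M+3C)\sqrt{bd}$. Now square and divide by $2ndb$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:clip}}\label{app:clip}

\begin{proof}
The map $g(r)=w_{ij}\min\{\mu,r\}$ is non-decreasing and $1$-Lipschitz, and the right side of \eqref{eq:edge} is non-negative. So \eqref{eq:edge} still holds with $g(\|p+tq\|_2^2)-g(\|p\|_2^2)$ on the left. The rest of the proof of Theorem~\ref{thm:main} then applies to a local minimizer of $L+b\gamma\widetilde P$ without change.
\end{proof}

\end{document}
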